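# How Weak Can Factors Be under Strong Mixing? Thresholds for Factor Recovery and Factor-Augmented Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how strong a latent factor must be to be recoverable from $p$ strongly mixing series observed for $T$ periods. Let $p$ and the factor strength $\lambda$ be positive powers of $T$, and let the mixing coefficients decay as $l^{-a}$. Suppose that $a\ge2$, that standard moment conditions hold, and that the factors have a bounded spectrum and are independent of the idiosyncratic components. At the level of exponents, the worst-case threshold for $\lambda$ is then
$$\sqrt{p/T}\ \vee\ p\,T^{-1-a/2}.$$
Above it, a polynomial-time estimator that knows the order of $\lambda$ recovers the factors and their number. Below it, no estimator is uniformly consistent. The second term disappears under $\beta$-mixing. For sub-Gaussian data, principal components have the larger threshold $p\,T^{-a/(a+1)}$. Without independence, the estimator works for every $a>1$ once the second term is multiplied by $T^{1/4}$. The same upper and lower bounds govern consistent estimation of conditional quantiles in factor-augmented quantile regression with sub-Gaussian predictors and $\ell_1$-bounded coefficients.

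**Keywords:** Weak factors, strong mixing, principal components, minimax lower bound, quantile regression

**JEL Classification:** C21, C22, C38, C55

## 1 Introduction

Forecasts of macroeconomic tail risk often rest on a few factors extracted from a large panel. Wang (2025) combines such factors with a sparse set of individual predictors in a quantile regression. That paper allows for two features of the data that make the first step difficult: factors may be *weak*, and observations are *dependent* over time. The two interact, because over a finite sample dependent noise can look like a common factor.

Let $\lambda$ denote the order of the eigenvalues contributed by the factors. With independent observations, a diverging $\lambda$ permits recovery once $\lambda\gg\sqrt{p/T}$. Under strong mixing at the rate $\exp(-Cl^{r_\alpha})$, Wang (2025) requires $\lambda\gg p^{1+1/r_\alpha}/T$ and $p\ll T^{r_\alpha}$. For ordinary geometric mixing this excludes $p\ge T$. These are sufficient conditions for one estimator. They leave open whether time dependence makes the *problem* harder, and by how much.

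This paper answers that question at the level of exponents. Let the mixing coefficients be at most of order $l^{-a}$, with $a>1$. Under the moment conditions of Section 3, the worst-case thresholds are as follows.

| Estimator | Setting | Threshold for $\lambda$ |
|---|---|---|
| Best possible | Independent or $\beta$-mixing data | $\sqrt{p/T}$ |
| Best possible | Strong mixing, $a\ge2$, factors with bounded spectrum independent of the noise | $\sqrt{p/T}\vee p\,T^{-1-a/2}$ |
| Principal components | Strong or $\beta$-mixing, sub-Gaussian data | $p\,T^{-a/(a+1)}$ |

Dependence therefore has an avoidable cost and an unavoidable one. The avoidable cost is paid by principal component analysis (PCA). When $p\asymp T$ and $a=2$, PCA needs $\lambda\gg T^{1/3}$, although any positive power of $T$ suffices for recovery. Under the mixing condition of Wang (2025), the threshold for independent data is attainable for every polynomial $p$, without independence between factors and noise.

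The unavoidable cost appears when $p\gg T^{1+a}$. It is caused by serial correlations that are tiny, have random signs and are shared by all series. The strong mixing coefficient registers only their square, since the signs average out. A large cross-section sees the correlations themselves, and they hide the factor. This cannot happen under $\beta$-mixing, so the two mixing conditions lead to polynomially different thresholds.

Methodologically, the estimator uses the fact that a true factor has the same loadings in distant parts of the sample. Each block of observations starts with every time path as a candidate factor. Candidates are then compared across blocks in rounds, and those without a counterpart are discarded. A dimension-free covariance inequality shows that each round removes all but a polynomially small fraction of the spurious candidates. The main difficulty is to show that the true factors survive.

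The results have four limits. Boundary cases and optimal convergence rates are not treated. The estimator needs the order of $\lambda$ and uses a large constant number of blocks, so it is a theoretical construction. When $a<2$, or when factors and noise are dependent, our upper and lower bounds can differ by up to $T^{1/4}$. For quantile regression we prove consistency with $\ell_1$-bounded coefficients, and give no rate under growing sparsity.

### 1.1 Related Literature

First, the paper belongs to the literature on weak factors. Onatski (2012) studies PCA near its breakdown point. Bai and Ng (2023) obtain consistency for $\lambda\gg 1\vee p/T$, assuming that the noise matrix has the spectral norm it would have under independence. Brownlees, Guðmundsson, and Wang (2024) work from mixing conditions, and their bounds underlie those of Wang (2025). For independent data, the scale $\sqrt{p/T}$ goes back to Baik, Ben Arous, and Péché (2005) and Paul (2007). Zhang, Cai, and Wu (2022) and Abbe, Fan, and Wang (2022) handle heteroskedastic noise by discarding the diagonal of the Gram matrix. Our comparison of distinct blocks extends that idea.

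Second, Onatski and Wang (2021) show that nonstationary noise creates spurious principal components. Hamilton, Ma, and Xi (2026) document a finite-sample version for persistent stationary series. We ask when spurious and true components can be told apart by any method.

Third, the proofs draw on the theory of mixing processes. Under $\beta$-mixing, distant blocks can be coupled with independent copies (Berbee, 1979), and matrix Bernstein inequalities are available (Banna, Merlevède, and Youssef, 2016). Coupling can fail under strong mixing in infinite dimensions (Dehling, 1983). Theorem 2 shows that the difference matters for a standard estimation problem. Our main tool is the Hilbert space covariance inequality of Dehling and Philipp (1982). The lower bound embeds a spiked Wigner problem (see Perry, Wein, Bandeira, and Moitra, 2018) in the serial correlations. The eigenvalue count in the upper bound is in the spirit of the Birman–Schwinger principle and of multiscale analysis (Fröhlich and Spencer, 1983).

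Finally, factor-augmented sparse regression is developed by Fan, Masini, and Medeiros (2023) and Fan, Lou, and Yu (2024). Wang (2025) joins it to the penalized quantile regression of Belloni and Chernozhukov (2011). Our consistency statement over an $\ell_1$ ball is of the type studied by Greenshtein and Ritov (2004).

### 1.2 Notation

For a matrix $M$, $\|M\|$ and $\|M\|_F$ are the spectral and Frobenius norms, and $\sigma_l(M)$ is the $l$-th largest singular value. We write $\langle M_1,M_2\rangle=\operatorname{tr}(M_1'M_2)$ and use $\preceq$ for the semidefinite order. Constants $c,C>0$ may change between lines and do not depend on $T$. The model may change with $T$ in any way allowed by the assumptions, so all $O_{\mathbb P}$ statements are uniform.

### 1.3 Outline

Section 2 defines the model and the estimator. Section 3 states the results and derives the main theorem from five lemmas. Section 4 concludes. The remaining proofs are in the Appendix.

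## 2 Methodology

### 2.1 The Model

We observe $(X_t,Y_t)\in\mathbb R^p\times\mathbb R$ for $t=1,\dots,T$, where
$$X_t=Bf_t+u_t,\qquad Y_t=q_t+\varepsilon_t,\qquad q_t=\mu_0+X_t'\theta_0+f_t'\varphi_0. \tag{1}$$
The number $r\ge1$ of factors is fixed. For a fixed $\tau\in(0,1)$, $q_t$ is the conditional $\tau$-quantile of $Y_t$ given $(X_t,f_t)$. This is the model of Wang (2025).

Stacking over time gives $\mathbf X=\mathbf FB'+\mathbf U$. An estimate $\widehat{\mathbf F}$ with at most $r$ columns is judged by
$$\mathcal L(\widehat{\mathbf F})=\frac1T\min_H\|\mathbf F-\widehat{\mathbf F}H\|_F^2 .$$
With standardized factors, this loss is near $0$ for a consistent estimate and near $r$ for an uninformative one.

### 2.2 The Estimator

The factor estimator takes as inputs $\lambda$ and an integer $J\ge2$. Put
$$\eta=T^{-1/(2J)},\qquad m=2J+1,\qquad g(x)=\frac{x^{m+1}}{(1+x)^m}.$$

**Step 1: Form cross-products.** Cut the sample into six consecutive *segments*, numbered $0$ to $5$. Cut each segment into $2^{J+2}$ consecutive *blocks* of length $n=\lfloor T/(6\cdot2^{J+2})\rfloor$. Number the blocks $0,1,2,\dots$ in time order, and let $\mathbf X_i$ be the $n\times p$ data matrix of block $i$. Define
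$$\bar X_i=\frac{\mathbf X_i}{\sqrt{n\lambda}},\qquad \kappa=\frac1\eta\Big(1+\frac p{n\lambda}\Big),\qquad R_i=(I+\kappa^{-1}\bar X_i\bar X_i')^{-1},\qquad G_{ik}=R_i\bar X_i\bar X_k'R_k .$$
The filter $R_i$ damps components that are too large to be factors of strength $\lambda$.

**Step 2: Discard spurious candidates.** Start from $A_i^{(0)}=0$, and write $W_i^{(j)}=(I+A_i^{(j)})^{-1}$. In round $j=0,\dots,J$, the *partner* $k$ of block $i$ is obtained by flipping the binary digit of $i$ with value $2^{j+1}$. Set
$$K_i=\big(I+A_i^{(j)}+\eta^{-1}G_{ik}W_k^{(j)}G_{ik}'\big)^{-1},\qquad A_i^{(j+1)}=\eta^{-1}g\big(A_i^{(j)}+K_i\big), \tag{2}$$
where $g$ acts on eigenvalues. Let $P_i$ project onto the eigenvectors of $W_i^{(J+1)}$ with eigenvalue at least $1/2$.

The matrix $W_i$ is a soft projection onto the time paths that are still candidates. Completing the square gives, for $y\in\mathbb R^n$,
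$$y'K_iy=\min_{x\in\mathbb R^n}\Big\{\|W_i^{1/2}(y-G_{ik}x)\|^2+\eta\,x'W_k^{-1}x\Big\}. \tag{3}$$
Thus a candidate $y$ is penalized unless a candidate of the partner block reproduces it. The function $g$ removes small penalties, and the factor $\eta^{-1}$ magnifies the others.

**Step 3: Align the blocks.** Let $\widehat r$ be the rank of $P_0$, and let the columns of $E_0$ be an orthonormal basis of its range. For a block $i$ in segments $0$ to $3$, let $k$ be the first block of segment $5$. For the other blocks, let $k$ be the first block of segment $2$. Put
$$\widehat{\mathbf F}_i=\sqrt n\,P_iG_{ik}P_kG_{k0}E_0 .$$
Stack these matrices into $\widehat{\mathbf F}$, with zero rows for the boundedly many unused dates.

**Step 4: Fit the quantile regression.** Let $\check f_t'$ be the rows of $\check{\mathbf F}$, a basis of the column space of $\widehat{\mathbf F}$ with $\check{\mathbf F}'\check{\mathbf F}=TI$. With $\rho_\tau(z)=z(\tau-\mathbb 1\{z\le0\})$, minimize
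$$\sum_{t=1}^T\rho_\tau(Y_t-\mu-X_t'\theta-\check f_t'\varphi)\quad\text{subject to}\quad|\mu|,\ \|\theta\|_1,\ \|\varphi\|\le C_0,$$
where $C_0$ is the constant in A.6 below. Denote the fitted values by $\widehat q_t$.

## 3 Theory

### 3.1 Estimating the Factor Model

Throughout, $C_0$ is a fixed constant. In the lower bounds it is taken large enough, depending only on $r$ and $\tau$.

**A.1 (Moments).** *The process $\{(f_t,u_t)\}$ is stationary, with $\mathbb Ef_tf_t'=I_r$, $\mathbb E\|f_t\|^8\le C_0$ and $\|\mathbb Eu_tu_t'\|\le C_0$. For every $N$, $\mathbb E\|\sum_{t=1}^Nu_tf_t'\|_F^2\le C_0Np$.*

The last condition is that of Bai and Ng (2002). By Davydov's inequality, it follows from $\mathbb Eu_tf_t'=0$ together with A.2 and A.5 below, after enlarging the constant.

Let $\alpha(l)$ be the supremum of $|\mathbb P(E_1\cap E_2)-\mathbb P(E_1)\mathbb P(E_2)|$ over events $E_1$ determined by the process up to date $0$ and events $E_2$ determined by it from date $l$ on. Let $\beta(l)\ge\alpha(l)$ be the total variation distance between the joint law of these two parts and the product of their laws.

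**A.2 (Dependence).** *For some $a>1$, $\alpha(l)\le C_0l^{-a}$ for all $l\ge1$.*

**A.3 (Loadings and Dimension).** *We have $p\asymp T^{r_p}$ and $\lambda=T^{r_\lambda}$ with $0<r_\lambda\le r_p$. The eigenvalues of $B'B$ lie in $[\lambda/C_0,C_0\lambda]$.*

Strong factors correspond to $r_\lambda=r_p$. There is no upper bound on $r_p$. The next two assumptions are used only where stated.

**A.4 (Independent Factors).** *The processes $\{f_t\}$ and $\{u_t\}$ are independent, and $\mathbb E\|\sum_tv_tf_t\|^2\le C_0\sum_tv_t^2$ for all finite real sequences $(v_t)$.*

The second part says that the factors have a bounded spectrum. Their law is otherwise unknown.

**A.5 (Tails).** *The entries of $B$ and the sub-Gaussian norms of the coordinates of $f_t$ and $u_t$ are at most $C_0$ in absolute value.*

We begin with the benchmark. Let $\widehat{\mathbf F}_{\rm pc}$ contain the $r$ leading left singular vectors of $\mathbf X$.

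**Proposition 1.** *(i) Under A.1–A.3 and A.5,*
$$\mathcal L(\widehat{\mathbf F}_{\rm pc})=O_{\mathbb P}\Big(\frac{1+p\,T^{-a/(a+1)}\log^2T}{\lambda}\Big).$$
*(ii) If $0<r_\lambda<r_p-a/(a+1)$, there are models satisfying A.1–A.5 and $\beta(l)\le l^{-a}$ for which $\mathcal L(\widehat{\mathbf F}_{\rm pc})\to r$ in probability.*

#### 3.1.1 Main Results

Define
$$r_\star=\frac{r_p-1}2\ \vee\ \Big(r_p-1-\frac a2\Big).$$

**Theorem 1.** *Suppose that A.1–A.3 hold, that $r_\lambda>(r_p-1)/2$, and that one of the following holds:*

*(i) $r_\lambda>r_p-3/4-a/2$;*

*(ii) A.4 holds, $r_\lambda>r_p-1-a/2$, and either $a\ge2$ or $r_\lambda\ge1$;*

*(iii) $\beta(l)$ is bounded by a fixed sequence that tends to zero.*

*Then there is $J_0=J_0(a,r_p,r_\lambda)$ such that, for every fixed $J\ge J_0$,*
$$\mathbb P(\widehat r=r)\to1\qquad\text{and}\qquad\mathcal L(\widehat{\mathbf F})=O_{\mathbb P}\big(T^{-1/(4J)}\big).$$

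**Theorem 2.** *Let $a>1$ and $0<r_\lambda<r_\star$. For every sequence of estimators $\widetilde{\mathbf F}$ based on $\mathbf X$ and having at most $r$ columns, there are models satisfying A.1–A.5 along which $\mathbb E\mathcal L(\widetilde{\mathbf F})\to r$. If $r_\lambda<(r_p-1)/2$, the models can be taken independent over time.*

For $a\ge2$ and under A.4, the two theorems identify $r_\star$ as the threshold. By part (i), A.4 and the restriction $a\ge2$ are unnecessary when $r_p\le a+1/2$. The mixing condition of Wang (2025) implies A.2 for every $a$, so under it the threshold is always $(r_p-1)/2$.

When $r_p>1+a$, the interval $(r_p-1)/2<r_\lambda<r_p-1-a/2$ is nonempty. In it, the factors can be recovered if $\beta(l)\le l^{-a}$. They cannot in general be recovered if only $\alpha(l)\le l^{-a}$. For example, with $a=2$ and $r_p=4$, the three thresholds in the Introduction are $T^{3/2}$, $T^2$ and $T^{10/3}$.

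We now sketch the proof of Theorem 1. Lemma 1 isolates the signal in $G_{ik}$. Lemma 2 bounds the noise after it is weighted by matrices computed on opposite sides of a time gap. Lemma 3 uses this to reduce the number of spurious candidates by a factor $\eta^2$ per round. Lemma 5 shows that the factors remain candidates, provided that the noise acts weakly on their current estimates. This proviso is Lemma 4. It is the delicate step, because those estimates depend on the noise.

Let $\Omega=B'B/\lambda$, let $\Pi_B$ project onto the columns of $B$, and put
$$\bar F_i=\frac{\mathbf F_i\Omega^{1/2}}{\sqrt n},\qquad\Phi_i=\bar X_iB(B'B)^{-1/2},\qquad V_i=\frac{\mathbf U_i(I-\Pi_B)}{\sqrt{n\lambda}} .$$
With $\Psi_i=R_i\Phi_i$, $Z_i=R_iV_i$ and $N_{ik}=Z_iZ_k'$, we have the exact decompositions
$$\bar X_i\bar X_k'=\Phi_i\Phi_k'+V_iV_k',\qquad G_{ik}=\Psi_i\Psi_k'+N_{ik}. \tag{4}$$

*Proof of Theorem 1.* Set $\delta_1=\kappa/\lambda$. In cases (i) and (ii) set $\delta_2=\kappa^2T^{-a}$, and in case (iii) set $\delta_2=0$. Let $\nu=(1+T/\lambda)^{1/2}$ in case (ii), and $\nu=T^{1/2}$ otherwise.

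The quantities $\eta\delta_1$ and $\eta^2\delta_2\nu$ are $O(T^{-c_\star})$ for some $c_\star>0$ that does not depend on $J$. For the first, this follows from $r_\lambda>0\vee(r_p-1)/2$. For the second, it is immediate in case (i), and in case (ii) when $r_\lambda\ge1$. In case (ii) with $r_\lambda<1$, its exponent is
$$2(r_p-1-r_\lambda)_++\frac{1-r_\lambda}2-a<2r_\lambda+\frac{1-r_\lambda}2-a<2-a\le0 .$$
Hence, for $J\ge J_0:=2\vee\lceil5/(2c_\star)\rceil$,
$$\delta_1+\delta_2\nu=O(\eta^3). \tag{5}$$

By Lemma 3, each $P_i$ has rank at most $r$ with probability tending to one. Since $I-P_i\preceq2(I-W_i^{(J+1)})$, Lemmas 1 and 5 give
$$\|P_i\Psi_i-\bar F_i\|_F=O_{\mathbb P}(\eta^{1/4}),\qquad\bar F_i'\bar F_i=\Omega+O_{\mathbb P}(\eta).$$
So the rank equals $r$ with probability tending to one.

The matrix $P_i$ depends only on the segment containing block $i$. If $i$ and $k$ lie in distinct, nonadjacent segments, Lemma 2(i) gives $\|P_iN_{ik}P_k\|_F^2=O_{\mathbb P}(\eta^3)$. By (4),
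$$P_iG_{ik}P_k=\bar F_i\bar F_k'+O_{\mathbb P}(\eta^{1/4})$$
in Frobenius norm. Both pairs of blocks used in Step 3 are of this kind. Therefore
$$\frac{\widehat{\mathbf F}_i}{\sqrt n}=\bar F_i\bar F_k'\bar F_k\bar F_0'E_0+O_{\mathbb P}(\eta^{1/4})=\frac{\mathbf F_iH}{\sqrt n}+O_{\mathbb P}(\eta^{1/4}),\qquad H=\Omega^{3/2}\bar F_0'E_0 .$$
The matrix $H$ does not depend on $i$, and $HH'=\Omega^4+o_{\mathbb P}(1)$. Multiply by $H^{-1}$ and sum over the finitely many blocks. The unused dates contribute $O_{\mathbb P}(1/T)$, so $\mathcal L(\widehat{\mathbf F})=O_{\mathbb P}(\eta^{1/2})$. $\square$

### 3.2 Estimating the Conditional Quantiles

**A.6 (Quantile Model).** *The process $\{(Y_t,f_t,u_t)\}$ is stationary and obeys the bound in A.2. In (1), $|\mu_0|$, $\|\theta_0\|_1$ and $\|\varphi_0\|$ are at most $C_0$. Given $(X_t,f_t)$, the error satisfies $\mathbb P(\varepsilon_t\le0\mid X_t,f_t)=\tau$ and has a density of at least $1/C_0$ on $[-1/C_0,1/C_0]$.*

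No moment of $\varepsilon_t$ is required. The errors may be serially dependent, as they are in multi-step forecasting.

**Theorem 3.** *(i) Under the conditions of Theorem 1, A.5 and A.6, and with fixed $J\ge J_0$,*
$$\frac1T\sum_{t=1}^T|\widehat q_t-q_t|\to0\quad\text{in probability.}$$
*(ii) Let $a>1$ and $0<r_\lambda<r_\star$. For all estimators $\widetilde q_t$ based on $(X_s,Y_s)_{s\le T}$, there are models satisfying A.1–A.6 along which*
$$\liminf_{T\to\infty}\ \frac1T\sum_{t=1}^T\mathbb E\big(|\widetilde q_t-q_t|\wedge2\big)\ge\frac14 .$$

Thus, for $a\ge2$ and under A.1–A.6, the threshold for the quantile problem is again $r_\star$. The sparse part adds no restriction on the polynomial growth of $p$, and observing $Y_t$ does not lower the threshold.

## 4 Conclusion

Under polynomial strong mixing, PCA fails at factor strengths where recovery is still possible. For independent factors with a bounded spectrum and $a\ge2$, the boundary for recovery is $\sqrt{p/T}\vee p\,T^{-1-a/2}$. Its second term is specific to strong mixing.

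Three questions remain open. The first is the exact boundary for large $p$ when $a<2$ or when the noise depends on the factors. The second is the optimal rate above the boundary. The third is whether an estimator with few blocks and no knowledge of $\lambda$ can reach it.

## A Proofs

### A.1 Proof of Proposition 1

*Proof.* (i) Let $b=Cp\log T$ and $\ell=\lceil T^{1/(a+1)}\rceil$. By A.5, $\max_{t\le T}\|u_t\|^2\le b$ with probability tending to one. Let $\mathcal F_t$ be the history up to $t$, and put
$$S_t=u_tu_t'\mathbb 1\{\|u_t\|^2\le b\},\qquad D_t=\mathbb E(S_t\mid\mathcal F_{t-\ell})-\mathbb ES_t .$$
For $s\ge t$, Lemma B.1 gives
$$|\mathbb E\langle D_t,D_s\rangle|=|\mathbb E\langle D_t,S_s-\mathbb ES_s\rangle|\le Cb^2\alpha(s-t+\ell).$$
Hence $\mathbb E\|\sum_tD_t\|_F^2\le Cb^2T\ell^{1-a}\le Cb^2\ell^2$.

Apply Lemma B.2 with $x=\log(pT^2)$ to each residue class modulo $\ell$, and add the inequalities. With probability tending to one,
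$$\mathbf U'\mathbf U\preceq2T\,\mathbb ES_1+2\sum_tD_t+\ell bxI .$$
So $\|\mathbf U\|^2=O_{\mathbb P}(T+p\ell\log^2T)$. If $P$ projects onto the columns of $\widehat{\mathbf F}_{\rm pc}$, then
$$\|(I-P)\mathbf FB'\|\le\|(I-P)\mathbf X\|+\|\mathbf U\|\le2\|\mathbf U\|.$$
Therefore $\mathcal L\le C\|\mathbf U\|^2/(T\lambda)$.

(ii) Choose $b_0$ with $0\vee(r_\lambda+1-r_p)<b_0<1/(a+1)$, and let $\ell=\lceil T^{b_0}\rceil$. Mark each date independently with probability $\pi_0=\ell^{-1-a}/4$. Let $z_t$ be i.i.d. $\mathcal N(0,I_p)$. Set $u_t=z_s$, where $s$ is the latest marked date in $(t-\ell,t]$, or $s=t$ if there is none. Take factors with i.i.d. random signs as entries, independent of the noise, and any admissible $B$.

For $l\ge\ell$ we have $\beta(l)=0$. Redrawing all variables dated $0$ or earlier changes the future with probability at most $2\ell\pi_0$. Hence $\beta(l)\le l^{-a}$ for all $l$.

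Cut the sample into windows of length $2\ell$. Independently across windows, with probability at least $\ell\pi_0/2$, a window has exactly one mark and it lies in the first half. Such a window contains $\ell$ identical rows of $\mathbf U$. Since $T\pi_0\to\infty$, there are $2r$ such windows with probability tending to one. Their repeated rows are independent Gaussian vectors, so with probability tending to one,
$$\sigma_r^2(\mathbf X)\ge\sigma_{2r}^2(\mathbf U)\ge\ell p/2.$$
Consequently,
$$\frac{\|P\mathbf F\|_F^2}T\le\frac{\|\mathbf X'\mathbf F\|_F^2}{T\sigma_r^2(\mathbf X)}=O_{\mathbb P}\Big(\frac{T\lambda+p}{\ell p}\Big)=o_{\mathbb P}(1).\qquad\square$$

### A.2 Auxiliary Lemmas for Proof of Theorem 1

**Notation.** The conditions of Theorem 1 and the bound (5) are in force. In particular, $1/\lambda=O(\eta)$. Constants may depend on $J$.

Two sets of blocks are *separated* if one lies entirely before the other, with at least one block between them. The matrix $A_i^{(j)}$ depends only on blocks whose index agrees with $i$ outside the binary digits with values $2,4,\dots,2^j$. Call these blocks the *family* of $i$ in round $j$. The families of two partners lie in disjoint dyadic intervals and consist of indices of one parity. They are therefore separated.

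**Lemma 1 (Signal).** *For every block,*
$$\bar F_i'\bar F_i=\Omega+O_{\mathbb P}(\eta),\qquad\|\Phi_i-\bar F_i\|_F^2=O_{\mathbb P}(1/\lambda),\qquad\|\Psi_i-\bar F_i\|_F^2=O_{\mathbb P}(\eta).$$

*Proof.* By Davydov's inequality, the lag-$l$ autocovariance of an entry of $f_tf_t'$ is at most $C\alpha(l)^{1/2}$ in absolute value. So $\mathbf F_i'\mathbf F_i/n=I+O_{\mathbb P}(T^{-1/4})$, and $T^{-1/4}\le\eta$.

Next, $\Phi_i-\bar F_i=\mathbf U_iB(B'B)^{-1/2}/\sqrt{n\lambda}$ has expected squared Frobenius norm at most $rC_0/\lambda$.

Finally, $(I-R_i)^2\preceq\bar X_i\bar X_i'/\kappa$, and A.1 gives $\|\mathbf X_i'\mathbf F_i\|_F^2=O_{\mathbb P}(n^2\lambda+np)$. Hence $\|(I-R_i)\bar F_i\|_F^2=O_{\mathbb P}(\eta)$, which yields the third claim. $\square$

The factor estimator uses the data only through the products in (4). Replace each $\Phi_i$ in those products by $\Phi_i\mathbb 1\{\|\Phi_i\|^2\le2C_0\}$. By Lemma 1, this changes nothing with probability tending to one. We may thus assume that $\|\Phi_i\|\le C$ always.

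A superscript $\circ$ denotes the *noise-only* version of an object, computed with every $\Phi_i$ set to zero and with the same $\kappa$. For $Z=Z_i$ or $Z=Z_i^\circ$, the definitions give
$$\|Z\|^2\le\kappa,\qquad\mathbb EZ'Z\preceq\mathbb EV_i'V_i\preceq(C_0/\lambda)I. \tag{6}$$

**Lemma 2 (Noise across a Gap).** *Let $(Z_1,M_1)$ and $(Z_2,M_2)$ be functions of the process $(f_t,u_t)$ on two separated sets of blocks. Suppose that each $Z_h$ satisfies (6), that $M_h\succeq0$, and that $\|M_h\|_F=O_{\mathbb P}(w_h)$ with $w_h$ deterministic. Put $N=Z_1Z_2'$.*

*(i) We have $\operatorname{tr}(M_1NM_2N')=O_{\mathbb P}((\delta_1+\delta_2)w_1w_2)$.*

*(ii) If also $\|M_1\|\le C$ and $\operatorname{tr}M_2\le C$, then $\operatorname{tr}(M_1NM_2N')=O_{\mathbb P}(\delta_1+\delta_2w_1w_2)$.*

*Proof.* Set $M_h$ to zero when $\|M_h\|_F>Cw_h$. This preserves measurability, and for large $C$ it has an arbitrarily small probability of changing anything.

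Let $\xi_h=Z_h'M_hZ_h$. The trace equals $\langle\xi_1,\xi_2\rangle\ge0$, and $\|\xi_h\|_F\le C\kappa w_h$. Lemma B.1 gives
$$\mathbb E\langle\xi_1,\xi_2\rangle\le\langle\mathbb E\xi_1,\mathbb E\xi_2\rangle+C\kappa^2T^{-a}w_1w_2 .$$
For any fixed $p\times p$ matrix $D$, (6) yields
$$\mathbb E\langle\xi_h,D\rangle=\mathbb E\langle M_h,Z_hDZ_h'\rangle\le Cw_h\sqrt\kappa\,\mathbb E\|Z_hD\|_F\le Cw_h\sqrt{\delta_1}\,\|D\|_F .$$
So $\langle\mathbb E\xi_1,\mathbb E\xi_2\rangle\le C\delta_1w_1w_2$. In the setting of part (ii) we use instead
$$\langle\mathbb E\xi_1,\mathbb E\xi_2\rangle\le\|\mathbb E\xi_1\|\,\mathbb E\operatorname{tr}\xi_2\le C\kappa/\lambda.$$
Markov's inequality finishes the proof in cases (i) and (ii) of Theorem 1. In case (iii), comparison with independent copies gives
$$\mathbb P(\langle\xi_1,\xi_2\rangle>x)\le\langle\mathbb E\xi_1,\mathbb E\xi_2\rangle/x+\beta(n),$$
so $\delta_2=0$ is allowed. $\square$

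**Lemma 3 (Few Candidates Remain).** *For $j\le J$, both $\|W_i^{(j)}\|_F^2$ and its noise-only version are $O_{\mathbb P}(\eta^{2j}T)$. Moreover, $\sigma_{r+1}(W_i^{(J+1)})\le C\eta$ with probability tending to one.*

*Proof.* The case $j=0$ is trivial. Assume the bound in round $j\le J$, and omit the superscript $(j)$. With $M=W_i^{1/2}G_{ik}W_k^{1/2}$,
$$K_i=W_i^{1/2}(I+MM'/\eta)^{-1}W_i^{1/2}.$$
Let $d$ be the number of singular values of $M$ above $\sqrt\eta$. The signal in (4) has rank at most $r$. So Lemma 2(i) and (5) give
$$d\le r+\eta^{-1}\operatorname{tr}(W_iN_{ik}W_kN_{ik}')\le r+O_{\mathbb P}(\eta^{2j+2}T). \tag{7}$$

There is a matrix $D\succeq0$ of rank at most $d$ with $K_i\succeq W_i/2-D$. Since $x+1/(2+2x)\ge(1+x)/2$ for $x\ge0$,
$$A_i+K_i\succeq\tfrac12W_i^{-1}-D .$$
By Weyl's inequality, the $(d+l)$-th smallest eigenvalue of $A_i+K_i$ is at least $1/(2\sigma_l(W_i))\ge1/2$. For $x\ge1/2$ we have $g(x)\ge3^{-m}x$. Hence
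$$\sigma_{d+l}(W_i^{(j+1)})\le C\eta\,\sigma_l(W_i),\qquad\|W_i^{(j+1)}\|_F^2\le d+C\eta^2\|W_i\|_F^2 .$$
Since $\eta^{2J}T=1$, this completes the induction up to $J$. In round $J$, (7) shows that $d\le r$ with probability tending to one, which gives the last claim. The noise-only argument is identical. $\square$

**Lemma 4 (Noise along the Estimated Factors).** *For partners $i,k$ in round $j\le J$, let $y_k=W_k^{(j)}\Psi_k$. Then*
$$\mathcal D:=\big\|(W_i^{(j)})^{1/2}N_{ik}y_k\big\|_F^2=O_{\mathbb P}(\eta).$$

*Proof.* In cases (i) and (iii) of Theorem 1, apply Lemma 2(ii) with $M_1=W_i^{(j)}$ and $M_2=y_ky_k'$. It gives $\mathcal D=O_{\mathbb P}(\delta_1+\delta_2\sqrt T)$, which suffices by (5).

Now consider case (ii). We show that, given the noise, $y_k$ does not concentrate in any fixed direction.

*Step 1: A seminorm.* Let $\mathcal U$ be generated by the whole process $\{u_t\}$. For a random matrix $\Delta$, define
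$$[\Delta]=\|\mathbb E(\Delta\Delta'\mid\mathcal U)\|^{1/2}.$$
This seminorm satisfies
$$[L\Delta Q]\le b\,\|L\|\,[\Delta] \tag{8}$$
whenever $L$ is $\mathcal U$-measurable and $\|Q\|\le b$ for a constant $b$. The right factor $Q$ may depend on the factors in any way.

Put $\gamma=1/T+1/\lambda=\nu^2/T$. By A.4, $[\bar F_i]^2\le C/T$. Before truncation, $\Phi_i-\bar F_i$ is $\mathcal U$-measurable, and truncation does not increase the seminorm. So Lemma 1 gives $[\Phi_i]=O_{\mathbb P}(\sqrt\gamma)$.

*Step 2: The cross-products.* The resolvent identity reads
$$R_i-R_i^\circ=-\kappa^{-1}R_i^\circ\Phi_i\Phi_i'R_i=-\kappa^{-1}R_i\Phi_i\Phi_i'R_i^\circ.$$
It gives
$$\Psi_i=R_i^\circ\Phi_i(I-\kappa^{-1}\Phi_i'\Psi_i),\qquad Z_i=S_iZ_i^\circ,\qquad S_i:=I-\kappa^{-1}\Psi_i\Phi_i'. \tag{9}$$
Thus $[\Psi_i]=O_{\mathbb P}(\sqrt\gamma)$, and
$$G_{ik}-G_{ik}^\circ=\Psi_i\big(\Psi_k'-\kappa^{-1}\Phi_i'Z_i^\circ Z_k'\big)-\kappa^{-1}N_{ik}^\circ\Phi_k\Psi_k' .$$
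By (6) and (8), $[G_{ik}-G_{ik}^\circ]=O_{\mathbb P}(\sqrt\gamma)$. The same holds for the transpose, because $G_{ik}'=G_{ki}$.

*Step 3: The recursion.* We claim that, for every block and every $j\le J$,
$$[A_i^{(j)}-A_i^{(j)\circ}]=O_{\mathbb P}(\eta^{-j-1/2}\sqrt\gamma). \tag{10}$$
This is trivial for $j=0$. For the induction step, omit $(j)$. The matrix $K_i$ is the upper left block of $L^{-1}$, where
$$L=\begin{pmatrix}I+A_i&\eta^{-1/2}G_{ik}\\-\eta^{-1/2}G_{ik}'&I+A_k\end{pmatrix}.$$
Since $v'Lv\ge\|v\|^2$, we have $\|L^{-1}\|\le1$, however large $G_{ik}$ is. The same holds for $L^\circ$. The identity $L^{-1}-(L^\circ)^{-1}=-(L^\circ)^{-1}(L-L^\circ)L^{-1}$ and (8) give
$$[K_i-K_i^\circ]\le[A_i-A_i^\circ]+[A_k-A_k^\circ]+O_{\mathbb P}(\sqrt{\gamma/\eta}).$$

Next, $g(x)-x$ is a polynomial in $(1+x)^{-1}$. Let $M,M^\circ\succeq0$, with $M^\circ$ being $\mathcal U$-measurable. Telescope the powers of their resolvents, keeping the noise-only factors on the left. By (8), this shows that
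$$[g(M)-g(M^\circ)]\le C[M-M^\circ].$$
Now (2) gives (10) in round $j+1$.

*Step 4: Conclusion.* In round $j$ we have $W-W^\circ=-W^\circ(A-A^\circ)W$. By (10) and Lemma 3,
$$\mathbb E(\|W_i-W_i^\circ\|_F^2\mid\mathcal U)\le\|W_i^\circ\|_F^2\,[A_i-A_i^\circ]^2=O_{\mathbb P}(\nu^2/\eta).$$
Writing $y_k=W_k^\circ\Psi_k+(W_k-W_k^\circ)\Psi_k$ also gives $[y_k]=O_{\mathbb P}(\eta^{-j-1/2}\sqrt\gamma)$.

Let $\widetilde W=S_i'W_iS_i$ and $\widetilde y=S_k'y_k=y_k-\kappa^{-1}\Phi_k\Psi_k'y_k$. The matrix $S_i-I$ is bounded and has rank at most $r$. Hence $\|\widetilde W\|\le C$, $\|\widetilde y\|_F\le C$, and
$$\|\widetilde W-W_i^\circ\|_F=O_{\mathbb P}(\nu\eta^{-1/2}),\qquad[\widetilde y]=O_{\mathbb P}(\eta^{-j-1/2}\sqrt\gamma).$$
Write $N=N_{ik}^\circ$, and let $|\cdot|$ be the matrix absolute value. By (9),
$$\mathcal D=\operatorname{tr}(\widetilde WN\widetilde y\widetilde y'N')\le\operatorname{tr}\big(|\widetilde W-W_i^\circ|\,N\widetilde y\widetilde y'N'\big)+\operatorname{tr}\big(W_i^\circ N\widetilde y\widetilde y'N'\big).$$
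By Lemma 2(ii), the first term is $O_{\mathbb P}(\delta_1+\delta_2\nu\eta^{-1/2})$.

Given $\mathcal U$, the second term has expectation $\operatorname{tr}(W_i^\circ N\Xi N')$, where $\Xi=\mathbb E(\widetilde y\widetilde y'\mid\mathcal U)$. By the independence in A.4, $\Xi$ depends only on the noise in the family of $k$. Also $\operatorname{tr}\Xi\le C$, and
$$\|\Xi\|_F\le(\|\Xi\|\operatorname{tr}\Xi)^{1/2}=O_{\mathbb P}(\eta^{-j-1/2}\sqrt\gamma).$$
Since $\|W_i^\circ\|_F=O_{\mathbb P}(\eta^j\sqrt T)$, Lemma 2(ii) again gives $O_{\mathbb P}(\delta_1+\delta_2\nu\eta^{-1/2})$. The conditional Markov inequality and (5) finish the proof. $\square$

**Lemma 5 (The Factors Survive).** *Let $\zeta_j=\max_i\operatorname{tr}\Psi_i'(I-W_i^{(j)})\Psi_i$. For $j\le J+1$,*
$$\zeta_j=O_{\mathbb P}(\eta^{1-j/(m+1)}).$$
*In particular, $\zeta_{J+1}=O_{\mathbb P}(\eta^{1/2})$.*

*Proof.* We have $\zeta_0=0$. Assume the bound in round $j\le J$, omit $(j)$, and put $y_i=W_i\Psi_i$. Both $(I-W_i)^2$ and $W_iA_iW_i=W_i(I-W_i)$ are dominated by $I-W_i$. So
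$$\|\Psi_i-y_i\|_F^2\le\zeta_j,\qquad\operatorname{tr}y_i'A_iy_i\le\zeta_j,\qquad\operatorname{tr}y_k'W_k^{-1}y_k\le C .$$

By Lemma 1, $\Psi_k'y_k=\Omega+o_{\mathbb P}(1)$. With probability tending to one we can thus set $x=y_k(\Psi_k'y_k)^{-1}$, and then $G_{ik}x=\Psi_i+N_{ik}x$. Insert the columns of $y_i$ and $x$ in (3). Lemma 4 gives
$$\operatorname{tr}y_i'(A_i+K_i)y_i\le3\zeta_j+O_{\mathbb P}(\eta).$$

For $z\ge0$,
$$\frac{g(z)}{\eta+g(z)}\le1\wedge\frac{z^{m+1}}\eta\le\eta^{-1/(m+1)}z .$$
Hence $I-W_i^{(j+1)}$ is dominated by both $I$ and $\eta^{-1/(m+1)}(A_i+K_i)$. Splitting $\Psi_i=(\Psi_i-y_i)+y_i$ yields
$$\zeta_{j+1}\le2\zeta_j+2\eta^{-1/(m+1)}\big(3\zeta_j+O_{\mathbb P}(\eta)\big).$$
This proves the induction step. The last claim uses $m+1=2(J+1)$. $\square$

### A.3 Proof of Theorem 2

*Proof.* Let the entries of $f_t$ be i.i.d. random signs. Give $B$ the prior with i.i.d. $\mathcal N(0,\lambda/p)$ entries. Since $r_\lambda<r_p$, such a $B$ satisfies A.3 and A.5 with probability tending to one. Factors, loadings and noise are mutually independent.

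*Step 1: The noise.* Let $\xi_{ts}=\xi_{st}$, $t<s$, be i.i.d. with density $h(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Put
$$\Gamma_{tt}=1,\qquad\Gamma_{ts}=\omega\,\xi_{ts}\mathbb 1\{|t-s|\le T\}\quad(t\ne s).$$
If $r_\lambda<(r_p-1)/2$, take $\omega=0$. Otherwise take $\omega=c_0T^{-(1+a)/2}$, with a small absolute constant $c_0\le1/4$.

The absolute off-diagonal row sums are at most $2T\omega\le1/2$. So every finite section of $\Gamma$ has eigenvalues in $[1/2,3/2]$. Given $\Gamma$, let the $p$ coordinates of $\{u_t\}$ be independent centered Gaussian processes with covariance $\Gamma$. Unconditionally, $\{u_t\}$ is stationary and $u_t\sim\mathcal N(0,I_p)$.

*Step 2: Mixing.* For $l>T$, the past and the future are conditionally independent, and their conditional laws involve disjoint sets of the $\xi_{ts}$. So $\alpha(l)=0$.

For $l\le T$, take finite sets of dates $\mathcal P\subset(-\infty,0]$ and $\mathcal Q\subset[l,\infty)$. Let $\phi$ and $\psi$ be indicators of events determined by the noise at these dates. Given $\Gamma$, standardize the two Gaussian arrays. Their cross-covariance is $Q\otimes I_p$, where
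$$Q=\Gamma_{\mathcal{PP}}^{-1/2}\Gamma_{\mathcal{PQ}}\Gamma_{\mathcal{QQ}}^{-1/2},\qquad\|Q\|\le1\wedge2\|\Gamma_{\mathcal{PQ}}\| .$$
The Hermite expansion (Janson, 1997, Chapter 4) gives
$$\mathbb E(\phi\psi\mid\Gamma)=\phi_0\psi_0+\sum_{k\ge1}\big\langle\phi_k,(Q\otimes I_p)^{\otimes k}\psi_k\big\rangle .$$
The coefficient tensors $\phi_k$ depend only on $\Gamma_{\mathcal{PP}}$, and $\sum_k\|\phi_k\|^2\le1$. The same holds for $\psi_k$ and $\Gamma_{\mathcal{QQ}}$.

The three blocks of $\Gamma$ are independent, so $\mathbb E\phi_0\psi_0=\mathbb E\phi\,\mathbb E\psi$. The law of $\Gamma_{\mathcal{PQ}}$ is symmetric, so the odd terms have mean zero. By the Cauchy–Schwarz inequality, the even terms sum to at most $\|Q\|^2$ in absolute value.

The matrix $\Gamma_{\mathcal{PQ}}$ has at most $T$ nonzero rows and columns, and its entries are independent, centered and bounded by $\omega$. Hence $\mathbb E\|\Gamma_{\mathcal{PQ}}\|^2\le C\omega^2T$ (Vershynin, 2018, Theorem 4.4.5). For small $c_0$,
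$$\alpha(l)\le Cc_0^2T^{-a}\le l^{-a}.$$
Adjoining an independent i.i.d. sequence does not increase these coefficients (Bradley, 2005, Theorem 5.1). So A.1–A.5 hold for every admissible $B$.

*Step 3: Flipping one sign.* Fix $\mathbf F$, and let $\mathbf F^*$ differ from it in one entry. We show that the corresponding laws of $\mathbf X$, with $B$ and $\Gamma$ integrated out, are within total variation distance $\Delta_T\to0$, uniformly in $\mathbf F$.

Given $(\mathbf F,\Gamma)$, the columns of $\mathbf X$ are i.i.d. $\mathcal N(0,\Sigma)$, where
$$\Sigma=(\Gamma_{ts})_{1\le t,s\le T}+(\lambda/p)\mathbf F\mathbf F'.$$
The flip leaves the diagonal of $\Sigma$ unchanged. It shifts $T-1$ entries above the diagonal by $\pm2\lambda/p$.

If $\omega=0$, then $\Sigma$ and $\Sigma^*$ are fixed and both dominate $I$. The symmetrized Kullback–Leibler divergence is at most
$$\frac p2\|\Sigma-\Sigma^*\|_F^2\le\frac{4T\lambda^2}p\to0.$$

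If $\omega>0$, it suffices to compare the laws of $\Sigma$ itself, whose entries above the diagonal are independent. For any shift $d$,
$$\int\big(\sqrt{h(x-d)}-\sqrt{h(x)}\big)^2dx\le d^2\int\big\{(\sqrt h)'\big\}^2dx=\frac{\pi^2d^2}4 .$$
Take $d=2\lambda/(p\omega)$. Squared Hellinger distance is subadditive over products, so the total is at most $C\lambda^2T^{2+a}/p^2$. This tends to zero because $r_\lambda<r_p-1-a/2$.

*Step 4: Conclusion.* Let $v$ be a column of $\mathbf F$. Let $\bar v_t$ be the conditional mean of $v_t$ given $\mathbf X$ and all other entries of $\mathbf F$. Step 3 gives $\mathbb E\bar v_t^2\le\mathbb E|\bar v_t|\le\Delta_T$.

Put $M=\mathbb E(vv'\mid\mathbf X)$. For $s\ne t$ we have $M_{ts}=\mathbb E(\bar v_tv_s\mid\mathbf X)$, so $\mathbb E\|M\|_F^2\le T+T^2\Delta_T$. If $P$ projects onto the columns of $\widetilde{\mathbf F}$, then
$$\mathbb E\|Pv\|^2=\mathbb E\langle P,M\rangle\le\sqrt{r(T+T^2\Delta_T)}=o(T).$$
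Thus the nonnegative quantity $r-\mathcal L(\widetilde{\mathbf F})=\|P\mathbf F\|_F^2/T$ has expectation $o(1)$ under the prior. Admissible loadings have prior probability tending to one, so the same holds along some sequence of admissible $B$. $\square$

### A.4 Proof of Theorem 3

*Proof.* (i) Let $z_t=(1,X_t',f_t')'$, and let $\mathbb E_T$ denote a sample average. Let $\chi(e,x)$ be either $\rho_\tau(e-x)-\rho_\tau(e)$ or $|x|$. Both are $1$-Lipschitz in $x$ and vanish at $x=0$. We first show that, for each fixed $C_1$,
$$\sup_{\|\delta\|_1\le C_1}\big|(\mathbb E_T-\mathbb E)\chi(\varepsilon_t,z_t'\delta)\big|=o_{\mathbb P}(1). \tag{11}$$

By A.5 and Lemma B.3, $\max_j\mathbb E_Tz_{tj}^2\le C$ with probability tending to one. On this event we use Maurey's sampling argument. Each $\delta$ is the mean of a distribution on the vertices of the $\ell_1$ ball. Averaging $k$ independent draws shows that some average $\delta^*$ of $k$ vertices satisfies
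$$(\mathbb E_T+\mathbb E)\{z_t'(\delta-\delta^*)\}^2\le C/k.$$
For fixed $k$ there are polynomially many such averages, so Lemma B.3 applies to them. The supremum in (11) is thus at most $o_{\mathbb P}(1)+C/\sqrt k$. Since $k$ is arbitrary, (11) follows.

Theorem 1 and $\mathbf F'\mathbf F/T\to I$ give an orthogonal matrix $O$ with $\|\mathbf F-\check{\mathbf F}O\|_F^2=o_{\mathbb P}(T)$. One may take the polar factor of $\check{\mathbf F}'\mathbf F/T$. Put
$$\widehat\delta=\big(\widehat\mu-\mu_0,\ (\widehat\theta-\theta_0)',\ (O'\widehat\varphi-\varphi_0)'\big)'.$$
Then $\|\widehat\delta\|_1\le C$ and $\mathbb E_T|\widehat q_t-q_t-z_t'\widehat\delta|=o_{\mathbb P}(1)$. The point $(\mu_0,\theta_0,O\varphi_0)$ is feasible, so
$$\mathbb E_T\{\rho_\tau(\varepsilon_t-z_t'\widehat\delta)-\rho_\tau(\varepsilon_t)\}\le o_{\mathbb P}(1).$$

For fixed $\delta$, A.6 gives
$$\mathbb E\{\rho_\tau(\varepsilon_t-z_t'\delta)-\rho_\tau(\varepsilon_t)\}=\mathbb E\int_0^{z_t'\delta}\{\mathbb P(\varepsilon_t\le x\mid z_t)-\tau\}\,dx\ge c\,\mathbb E\big\{(z_t'\delta)^2\wedge|z_t'\delta|\big\}.$$
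By (11), the right side evaluated at $\widehat\delta$ is $o_{\mathbb P}(1)$, and hence so is $\mathbb E|z_t'\delta|$. A second use of (11) gives $\mathbb E_T|z_t'\widehat\delta|=o_{\mathbb P}(1)$.

(ii) Use the construction of Appendix A.3 with $q_t=f_{t1}$. Let the errors be independent Gaussian variables with unit variance and $\tau$-quantile zero. Flipping $f_{t1}$ shifts $Y_t$ by $2$, which changes its law by less than $0.7$ in total variation. Given $\mathbf F$, the outcomes are independent of $\mathbf X$. So the law of all the data changes by at most $0.7+\Delta_T$.

For every real $x$, $(|x-1|\wedge2)+(|x+1|\wedge2)\ge2$. Under the prior, the expected loss at each date is therefore at least $0.3-\Delta_T$. The loss is bounded, so restricting to admissible $B$ changes this by $o(1)$. $\square$

## B Useful Results

**Lemma B.1 (Dehling and Philipp, 1982).** *Let $\xi_1$ and $\xi_2$ take values in a Euclidean space, with $\|\xi_h\|\le b_h$. Let $\alpha$ be the strong mixing coefficient between them. Then*
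$$|\mathbb E\langle\xi_1,\xi_2\rangle-\langle\mathbb E\xi_1,\mathbb E\xi_2\rangle|\le10\,\alpha\,b_1b_2 .$$

The constant does not depend on the dimension. The bound follows from its scalar version and Grothendieck's inequality.

**Lemma B.2.** *Let $S_k$ be adapted $p\times p$ matrices with $0\preceq S_k\preceq bI$, and let $\mathbb E_{k-1}$ denote expectation given the past. For any finite sum, with probability at least $1-pe^{-x}$,*
$$\sum_kS_k\preceq2\sum_k\mathbb E_{k-1}S_k+bxI .$$

*Proof.* Convexity gives $\mathbb E_{k-1}e^{S_k/b}\preceq I+2\mathbb E_{k-1}S_k/b$, so $\log\mathbb E_{k-1}e^{S_k/b}\preceq2\mathbb E_{k-1}S_k/b$. By Lemma 2.1 of Tropp (2011), the trace exponential of the partial sums of $(S_k-2\mathbb E_{k-1}S_k)/b$ is then a supermartingale starting at $p$. Apply Markov's inequality. $\square$

**Lemma B.3.** *Let $\{\xi_t\}$ be a stationary process with $N\le T^d$ coordinates, where $d$ is fixed. Suppose that it obeys the bound in A.2 and that $\mathbb P(|\xi_{tj}|>x)\le2e^{-x/C}$. Then*
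$$\max_{j\le N}\Big|\frac1T\sum_{t=1}^T(\xi_{tj}-\mathbb E\xi_{tj})\Big|=o_{\mathbb P}(1).$$

*Proof.* Truncate at $b=C\log T$, with $C$ large. This changes no observation with probability tending to one, and it changes the means by $o(1)$.

Cut the sample into $M=\lceil\log^2T\rceil$ equal blocks. Let $\mathcal S_i$ be the set of coordinates whose average over block $i$ is more than $T^{-1/8}$ from its mean. The mixing coefficients are summable, so Chebyshev's inequality gives $\mathbb P(j\in\mathcal S_i)\le T^{-1/2}$ for large $T$. The mixing coefficient across one block is also at most $T^{-1/2}$.

We claim that, for any $2^k$ blocks of the same parity,
$$\mathbb P\Big(\Big|\bigcap_i\mathcal S_i\Big|>NT^{-k/4}\Big)\le C_kT^{-1/4}.$$
This is trivial for $k=0$. Given $2^{k+1}$ blocks, take the indicator vectors of the intersections over the earlier and the later half. Set each vector to zero if it has more than $s=NT^{-k/4}$ ones. By Lemma B.1, their expected inner product is at most $11T^{-1/2}s$. Markov's inequality gives the claim for $k+1$.

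Fix $k>4d$. A union bound over at most $M^{2^k}$ choices shows that all these intersections are empty with probability tending to one. Each coordinate then belongs to fewer than $2^{k+1}$ of the sets $\mathcal S_i$. Its overall deviation is at most $T^{-1/8}+2b(2^{k+1}/M+M/T)$, which tends to zero. $\square$
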